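# An elementary proof of the intrinsic-dimension bounds on the Bayes error of projected quadratic discriminant classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear projection is a standard way to make high-dimensional classification tractable. Palias and Kabán showed that, after a Gaussian random projection, the Bayes error of Quadratic Discriminant Analysis (QDA) obeys a bound in which the ambient dimension does not appear. Their proof imports estimates for the extreme eigenvalues of a weighted Wishart matrix. We give a short, self-contained proof that needs no such estimates. Its only probabilistic estimate is a Chernoff bound for the length of a Gaussian vector, which we derive in a few lines. We recover the theorem with all its constants and the same confidence, and sharpen one of its factors. The companion bounds for random orthogonal projection and principal component analysis follow with one application of the Cauchy–Binet formula.

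**Keywords** Quadratic discriminant analysis · Random projection · Bhattacharyya bound · Gram determinant

## 1 Introduction

Data with many features are often compressed by a linear map before they are classified. Compression can increase the overlap between the classes, and one would like to know which properties of the distribution govern the resulting error. When most of the variance lies in relatively few directions, the number of recorded features should matter little.

Palias and Kabán [1] made this precise for Quadratic Discriminant Analysis (QDA). Their main theorem bounds the Bayes error after a Gaussian random projection to $k$ dimensions. The bound depends on the distribution only through the distance between the class means and the traces and largest eigenvalues of the covariances. They also treat random orthogonal projection and principal component analysis (PCA).

Their argument controls each projected covariance in all directions at once, and this is where its difficulty lies. However, the quantity being bounded consists of one quadratic form and three determinants. We show that each of these can be estimated from lengths of individual Gaussian vectors, with no loss in the constants.

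Section 2 recalls the model and discusses earlier work. Section 3 proves the three bounds, and Sect. 4 concludes. Two short supporting lemmas are proved in Appendix A. Theorems are numbered as in [1].

## 2 Background

### 2.1 The QDA model

A label $j\in\{0,1\}$ is drawn uniformly, and a feature vector in $\mathbb R^d$ is then drawn from $\mathcal N(\mu_j,\Sigma_j)$. With the parameters known, QDA outputs the label whose density is larger at the observed point. Its probability of a mistake is the Bayes error. We write

$$\mu:=\mu_0-\mu_1,\qquad \Sigma:=\tfrac12(\Sigma_0+\Sigma_1),$$

and denote determinants by $|\cdot|$.

**Theorem 1** (Bhattacharyya bound [2]) *For positive definite $\Sigma_0,\Sigma_1$, the Bayes error is at most $e^{-\delta}$, where*

$$\delta:=\frac18\,\mu^T\Sigma^{-1}\mu+\frac12\log\frac{|\Sigma|}{\sqrt{|\Sigma_0||\Sigma_1|}}. \tag{1}$$

The results below bound $e^{-\delta}$ after projection. Theorem 1 explains their meaning for classification and is not used in their proofs.

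### 2.2 Related work

The only earlier proof of Theorem 2 known to us is that of [1]. It combines the distributional Johnson–Lindenstrauss lemma [3] with four applications of the eigenvalue bounds of Kabán [4]. For a standard Gaussian $k\times d$ matrix $R$, these bounds place the square roots of all eigenvalues of $R\Sigma R^T$, with high probability, between the two numbers

$$\sqrt{\operatorname{tr}\Sigma}\pm\Big(\sqrt{k\lambda_{\max}(\Sigma)}+\epsilon\Big). \tag{2}$$

The special case $\Sigma=I$ is already the Davidson–Szarek theorem [5]. The established route to such bounds uses Slepian's comparison inequality for the largest eigenvalue, Gordon's min–max inequality [6] for the smallest, and Gaussian concentration for Lipschitz functions. Webb and Lynch-Davies [7] recently obtained bounds of this type by a resolvent barrier method, but their argument concerns isotropic rows and takes several pages. We neither use nor reprove (2).

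Other work studies parts of the same problem. Lopes, Jacob and Wainwright [8] give an asymptotic lower bound of order $k\|\mu\|^2/\operatorname{tr}\Sigma$ on the squared projected Mahalanobis distance when $\mu$ has a uniformly random direction. Lartigue and Mukherjee [9] use the Bhattacharyya bound to compare PCA with random projection, largely numerically.

Our tools are classical. Lemma 1 is a version of the Chernoff calculation for weighted chi-square variables, as in Laurent and Massart [10] and, for equal weights, Dasgupta and Gupta [3]. Factoring a random Gram determinant into successive distances goes back to Bartlett [11] and is also the approach of Tao and Vu [12]. Conditioning on $R\mu$ and then examining $R^TR\mu$ is the device behind the dual certificates of Candès and Recht [13]. The inequality in Lemma 2 is standard. What we add is the observation that these tools give the bounds of [1] with their exact constants.

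### 2.3 Our contributions

1. We prove Theorem 2 of [1] without comparison inequalities, Lipschitz concentration, nets, or any other uniform control over directions.
   - The mean term is bounded by testing a single direction.
   - The pooled determinant is bounded one Gram–Schmidt step at a time. The failure probabilities form a geometric series, so the union bound loses no factor of $k$.
   - The class determinants are bounded by traces. This also removes the terms $\sqrt{k\lambda_{\max}(\Sigma_j)}$ from the result.
2. We deduce Theorems 3 and 4 of [1] without the Poincaré separation theorem.

## 3 Results

**Notation 1** *The matrices $\Sigma_0,\Sigma_1$ are non-zero and positive semidefinite. The traces of $\Sigma,\Sigma_0,\Sigma_1$ are $\tau,\tau_0,\tau_1$, and the square roots of their largest eigenvalues are $\sigma,\sigma_0,\sigma_1$. Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$.*

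For $M\in\mathbb R^{k\times d}$, the map $x\mapsto Mx$ turns (1) into

$$\delta_M=\underbrace{\tfrac18(M\mu)^T(M\Sigma M^T)^{-1}M\mu}_{E_1}+\underbrace{\tfrac12\log|M\Sigma M^T|}_{E_2}-\underbrace{\tfrac14\log|M\Sigma_0M^T|}_{E_3}-\underbrace{\tfrac14\log|M\Sigma_1M^T|}_{E_4}. \tag{3}$$

As in [1], this expression presupposes $k\le\operatorname{rank}\Sigma$. For each of our three projections, the inverse then exists almost surely. If a projected class covariance is singular, we read $e^{-\delta_M}$ as $0$. An upper bound with a zero denominator is read as $+\infty$.

We use one probabilistic estimate, proved as Lemma 1 in the appendix. If $X\sim\mathcal N(0,A)$ with $\lambda_1(A)\le\rho^2$, where $\rho>0$, then for all $s>0$,

$$\Pr\{\|X\|>\sqrt{\operatorname{tr}A}+s\}\le e^{-s^2/(2\rho^2)}, \tag{4}$$

$$\Pr\{\|X\|<\sqrt{\operatorname{tr}A}-s\}\le e^{-s^2/\rho^2}. \tag{5}$$

### 3.1 QDA under Gaussian random projection

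**Theorem 2** (Gaussian random projection) *Suppose $R\in\mathbb R^{k\times d}$ has independent $\mathcal N(0,1)$ entries. Fix $\epsilon>0$ and put $a_j:=\sqrt{\tau_j}+\epsilon/\sqrt k$ for $j=0,1$. Then*

$$e^{-\delta_R}\le\exp\left(-\frac{(1-\epsilon)k\|\mu\|^2}{8(\sqrt\tau+\sigma\sqrt k+\epsilon)^2}\right)\left(\frac{\sqrt{a_0a_1}}{(\sqrt\tau-\sigma\sqrt k-\epsilon)_+}\right)^{k} \tag{6}$$

*outside an event of probability at most*

$$2e^{-\epsilon^2/(2\sigma^2)}+e^{-\epsilon^2/(2\sigma_0^2)}+e^{-\epsilon^2/(2\sigma_1^2)}+e^{-k\epsilon^2/4}. \tag{7}$$

Theorem 2 of [1] is the same statement with $a_j$ replaced by the larger number $\sqrt{\tau_j}+\sigma_j\sqrt k+\epsilon$, so it follows at once.

*Proof of Theorem 2* We take the terms of (3) in order.

**The term $E_1$.** We claim that

$$E_1\ge\frac{(1-\epsilon)k\|\mu\|^2}{8(\sqrt\tau+\sigma\sqrt k+\epsilon)^2} \tag{8}$$

except with probability at most $e^{-\epsilon^2/(2\sigma^2)}+e^{-k\epsilon^2/4}$. Since $E_1\ge0$ and both sides are quadratic in $\mu$, we may assume that $\epsilon<1$ and $\|\mu\|=1$.

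Put $v:=R\mu\sim\mathcal N(0,I_k)$, $w:=v/\|v\|$ and $P:=I-\mu\mu^T$. Then $R=v\mu^T+RP$, so

$$\Sigma^{1/2}R^Tw=\|v\|\,\Sigma^{1/2}\mu+Z,\qquad Z:=\Sigma^{1/2}(RP)^Tw.$$

The Cauchy–Schwarz and triangle inequalities give

$$\|v\|=w^Tv\le\sqrt{v^T(R\Sigma R^T)^{-1}v}\,\sqrt{w^TR\Sigma R^Tw}\le\sqrt{8E_1}\,\big(\sigma\|v\|+\|Z\|\big). \tag{9}$$

Because $P\mu=0$, the jointly Gaussian $v$ and $RP$ are uncorrelated, hence independent. Given $v$, the vector $Z$ is therefore centred Gaussian with covariance $\Sigma^{1/2}P\Sigma^{1/2}\preceq\Sigma$. Apply (4) to $Z$ conditionally on $v$, and (5) to $v$ with $s=\epsilon\sqrt k/2$. Except with the claimed probability,

$$\|Z\|\le\sqrt\tau+\epsilon\qquad\text{and}\qquad\|v\|\ge(1-\epsilon/2)\sqrt k\ge\sqrt{(1-\epsilon)k}.$$

In that case (9) yields

$$\frac1{\sqrt{8E_1}}\le\sigma+\frac{\|Z\|}{\|v\|}\le\frac{\sigma\sqrt k+\sqrt\tau+\epsilon}{\sqrt{(1-\epsilon)k}},$$

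which is (8).

**The term $E_2$.** Put $b:=\sqrt\tau-\sigma\sqrt k-\epsilon$. We may assume $b>0$, since otherwise (6) is trivial. In particular, $\tau>k\sigma^2$.

The matrix $R\Sigma R^T$ is the Gram matrix of the columns $X_1,\dots,X_k$ of $\Sigma^{1/2}R^T$, which are independent $\mathcal N(0,\Sigma)$ vectors. Let $P_m$ be the orthogonal projector onto $\{X_1,\dots,X_m\}^\perp$, with $P_0=I$. Gram–Schmidt orthogonalisation gives

$$e^{E_2}=|R\Sigma R^T|^{1/2}=\prod_{m=0}^{k-1}\|P_mX_{m+1}\|. \tag{10}$$

Given $X_1,\dots,X_m$, the vector $P_mX_{m+1}$ is centred Gaussian with covariance $P_m\Sigma P_m$. The eigenvalues of this matrix are at most $\sigma^2$. Its trace is $\tau-\operatorname{tr}((I-P_m)\Sigma)\ge\tau-m\sigma^2$, because the projector $I-P_m$ has rank at most $m$. Moreover,

$$\sqrt{\tau-m\sigma^2}-\sigma\sqrt{k-m}=\frac{\tau-k\sigma^2}{\sqrt{\tau-m\sigma^2}+\sigma\sqrt{k-m}}\ge\frac{\tau-k\sigma^2}{\sqrt\tau+\sigma\sqrt k}=b+\epsilon .$$

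Thus $b$ lies at least $s:=\sigma\sqrt{k-m}+\epsilon$ below the square root of the trace. By (5),

$$\Pr\{\|P_mX_{m+1}\|<b\}\le e^{-s^2/\sigma^2}\le e^{-(k-m)}\,e^{-\epsilon^2/\sigma^2}.$$

Since $\sum_{i\ge1}e^{-i}<1$, a union bound over the factors of (10) shows that

$$e^{E_2}\ge b^k \tag{11}$$

except with probability at most $e^{-\epsilon^2/\sigma^2}\le e^{-\epsilon^2/(2\sigma^2)}$.

**The terms $E_3$ and $E_4$.** For $j\in\{0,1\}$, stack the $k$ independent columns of $\Sigma_j^{1/2}R^T$ into one Gaussian vector $Y_j$. Its covariance has trace $k\tau_j$ and largest eigenvalue $\sigma_j^2$. By the arithmetic–geometric mean inequality and (4),

$$|R\Sigma_jR^T|^{1/(2k)}\le\sqrt{\frac{\operatorname{tr}(R\Sigma_jR^T)}{k}}=\frac{\|Y_j\|}{\sqrt k}\le a_j \tag{12}$$

except with probability at most $e^{-\epsilon^2/(2\sigma_j^2)}$. The two cases together give $e^{E_3+E_4}\le(a_0a_1)^{k/2}$.

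Substituting (8), (11) and (12) into $e^{-\delta_R}=e^{-E_1}e^{E_3+E_4}/e^{E_2}$ gives (6). The failure probabilities sum to at most (7). ∎

### 3.2 QDA under random orthogonal projection

Orthonormalising the rows of $R$ produces $R_o:=(RR^T)^{-1/2}R$, which satisfies $R_oR_o^T=I_k$.

**Theorem 3** (Random orthogonal projection [1]) *For each $\epsilon>0$,*

$$e^{-\delta_{R_o}}\le\exp\left(-\frac{(1-\epsilon)k\|\mu\|^2}{8(\sqrt\tau+\sigma\sqrt k+\epsilon)^2}\right)\prod_{i=1}^k\frac{\big(\lambda_i(\Sigma_0)\lambda_i(\Sigma_1)\big)^{1/4}}{\lambda_{d-k+i}(\Sigma)^{1/2}} \tag{13}$$

*outside an event of probability at most $e^{-\epsilon^2/(2\sigma^2)}+e^{-k\epsilon^2/4}$.*

Only the first factor requires a probabilistic argument, and we have already given it.

*Proof of Theorem 3* The term $E_1$ is unchanged when $M$ is multiplied on the left by an invertible matrix. Hence (8) holds for $R_o$ with the stated probability. Lemma 2 with $U=R_o$ gives

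$$e^{E_2}\ge\prod_{i=1}^k\lambda_{d-k+i}(\Sigma)^{1/2},\qquad e^{E_3+E_4}\le\prod_{i=1}^k\big(\lambda_i(\Sigma_0)\lambda_i(\Sigma_1)\big)^{1/4}. \tag{14}$$

Substitution into (3) gives (13). ∎

**Remark 1** Replacing $M$ by $BM$, with $B$ invertible, multiplies all three determinants in (3) by $|B|^2$, and these factors cancel. This familiar invariance shows that $\delta_{R_o}=\delta_R$. Each of (6) and (13) therefore holds for both random projections.

### 3.3 QDA under principal component analysis

Let the rows of $U_k\in\mathbb R^{k\times d}$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\Sigma$, and let $\Lambda_k$ be the diagonal matrix of those eigenvalues. The best rank-$k$ approximation $\tilde\Sigma_k=U_k^T\Lambda_kU_k$ has pseudoinverse $\tilde\Sigma_k^+=U_k^T\Lambda_k^{-1}U_k$.

**Theorem 4** (PCA [1]) *The following bound holds deterministically:*

$$e^{-\delta_{U_k}}\le\exp\left(-\frac{\|(\tilde\Sigma_k^+)^{1/2}\mu\|^2}{8}\right)\prod_{i=1}^k\frac{\big(\lambda_i(\Sigma_0)\lambda_i(\Sigma_1)\big)^{1/4}}{\lambda_i(\Sigma)^{1/2}}. \tag{15}$$

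This case is already elementary in [1]. We follow that argument, with Lemma 2 in place of eigenvalue interlacing.

*Proof* Since $U_k\Sigma U_k^T=\Lambda_k$, we have $8E_1=\mu^T\tilde\Sigma_k^+\mu$ and $e^{E_2}=\prod_{i=1}^k\lambda_i(\Sigma)^{1/2}$. Lemma 2 with $U=U_k$ bounds $e^{E_3+E_4}$ as in (14). ∎

## 4 Conclusions

The bounds of Palias and Kabán do not require estimates for the extreme eigenvalues of a random matrix. A tail bound for the length of a Gaussian vector, together with elementary linear algebra, gives all three at full strength and improves the first.

The determinant estimates use only the independence of the rows of $R$ and tail bounds for lengths, so they may adapt to non-Gaussian projections. The mean term would need a further idea, because its proof uses the independence of $R\mu$ and $RP$.

## Appendix A: Supplementary lemmas

**Lemma 1** (Length of a Gaussian vector) *Let $X\sim\mathcal N(0,A)$ with $\lambda_1(A)\le\rho^2$, where $\rho>0$. Then (4) and (5) hold for every $s>0$.*

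*Proof* Rescale so that $\rho=1$, and assume $t:=\operatorname{tr}A>0$, since otherwise $X=0$. In an eigenbasis of $A$ we have $\|X\|^2=\sum_i\alpha_ig_i^2$, with independent standard normal $g_i$ and weights $\alpha_i\in[0,1]$ summing to $t$.

For $u>-1$, put $r:=1+u$ and $\theta:=1-r^{-2}$. The weighted arithmetic–geometric mean inequality gives $1-\theta\alpha_i=(1-\alpha_i)+\alpha_ir^{-2}\ge r^{-2\alpha_i}$. Hence

$$\mathbb E\,e^{\theta\|X\|^2/2}=\prod_i(1-\theta\alpha_i)^{-1/2}\le r^t .$$

Since $\theta r^2=2u+u^2$, Markov's inequality yields

$$\Pr\{\theta\|X\|^2\ge\theta r^2t\}\le\exp\Big(t\big[\log(1+u)-u-u^2/2\big]\Big).$$

For (4), take $u=s/\sqrt t$, so that $\theta>0$, and use $\log(1+u)\le u$. For (5), the event is empty unless $s<\sqrt t$. In that case take $u=-s/\sqrt t$, so that $\theta<0$, and use $\log(1+u)\le u-u^2/2$, which holds on $(-1,0]$. ∎

**Lemma 2** (Determinant of a compression) *If $A\in\mathbb R^{d\times d}$ is positive semidefinite and $U\in\mathbb R^{k\times d}$ satisfies $UU^T=I_k$, then*

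$$\prod_{i=1}^k\lambda_{d-k+i}(A)\le|UAU^T|\le\prod_{i=1}^k\lambda_i(A).$$

*Proof* After an orthogonal change of basis, $A=\operatorname{diag}(\lambda_1(A),\dots,\lambda_d(A))$. For each $k$-element set $S\subseteq\{1,\dots,d\}$, let $U_S$ consist of the corresponding columns of $U$. The Cauchy–Binet formula gives

$$|UAU^T|=\sum_S|U_S|^2\prod_{i\in S}\lambda_i(A),\qquad\sum_S|U_S|^2=|UU^T|=1.$$

So $|UAU^T|$ is a weighted average of products of $k$ eigenvalues, and lies between the smallest and the largest such product. ∎
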